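# The Price of Anytime Popularity Prediction for Self-Exciting Processes with Nonincreasing Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Hawkes processes with an exponential kernel are attractive for forecasting information cascades, because one fit yields a forecast for every horizon. We bound how much such forecasts lose in mean squared error when the true process is subcritical, with an arbitrary nonincreasing kernel and multiplicative marks of finite variance.

At a single horizon $\Delta$, we use the forecast formula of CASPER (Zhang et al., 2022) with untrained parameters and decay rate $\sqrt3/\Delta$. If the process is unmarked or its kernel is completely monotone, this forecast has at most $1+\sqrt3/(2p)$ times the error of any predictor. For a stationary process, $p=1$. For a single cascade, errors are integrated over the observation time, and $p$ is the share of the expected size that arrives after age $\Delta$. Every other fixed linear filter has a worse constant than $\sqrt3/2$.

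Across horizons, the loss is unbounded. Consider horizons in $[1,H]$ and cascades with $p\ge1/2$ at horizon $H$. For each fixed $k$, the best forecast curve with $k$ exponential modes has a worst-case error ratio of exact order $H^{1/(2k)}$, even if its parameters may be fitted arbitrarily. A bounded ratio requires, and is achieved by, order $\log H$ modes.

## 1. Introduction

A cascade of messages is observed up to time $t$, and one wants to know how many more will arrive during the next $\Delta$ time units. *Anytime prediction* asks for an answer for every pair $(t,\Delta)$. Hawkes processes suit this task, since parameters fitted at time $t$ determine a whole forecast curve in $\Delta$.

Zhang, Aravamudan and Anagnostopoulos (2022) built their predictor CASPER on this observation. They fit the conditional mean of a marked Hawkes process by least squares, and they stress that no retraining is needed when the horizon changes. Their implementation uses an exponential kernel, and they propose other kernels as future work. This raises two questions. How much could a different kernel, or a different method altogether, gain? And what does it cost to serve all horizons with one fit?

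Our first contribution is a lower bound on the error of every predictor in terms of the error of

$$\hat Y^\beta_\Delta(t)=\beta\Delta\sum_{t_i\le t}e^{-\beta(t-t_i)}.\tag{1}$$

This is CASPER's forecast of the increment (their Eq. (16)) with branching factor $1$ and mark exponent at its endpoint $0$. Let the true kernel be nonincreasing, and completely monotone if marks are present. For a stationary process and $\beta=\sqrt3/\Delta$, Theorem 4.5 shows that (1) has at most $1+\sqrt3/2$ times the optimal mean squared error. Thus no choice of kernel, mark model or training method lowers its root mean squared error by more than $2-\sqrt3\approx27\%$. The same constant applies in the limit to single cascades that far outlive the horizon. Theorem 4.6 shows that the constant is optimal among fixed linear filters, and that (1) is the only one attaining it.

Our second contribution is an example showing that the dependence of $\beta$ on $\Delta$ is essential. We construct unmarked cascades on which every single-exponential forecast curve loses a factor of order $\sqrt H$ at some horizon in $[1,H]$. The curve's parameters may be arbitrary functions of the history and of the true model, so the bound applies to CASPER under any training procedure. For each fixed $k$, Theorem 5.2 gives the exact worst-case order $H^{1/(2k)}$ for curves with $k$ modes, over cascades with nonincreasing kernels that outlive the horizon.

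Section 2 reviews earlier work and Section 3 fixes the model. Sections 4 and 5 treat one horizon and many horizons, respectively. All proofs are in Appendix A.

## 2. Related Works

Besides CASPER, the closest work is that of Haimovich et al. (2022). They also forecast all horizons with a single exponential curve, and they find it empirically competitive with models trained per horizon. For general kernels, their Proposition 3.1 locates the conditional mean within a factor $1/(1-\gamma)$, where $\gamma$ is the branching factor. That estimate requires the true kernel and degenerates near criticality, whereas our guarantee does neither. Aigner & Chavez-Demoulin (2022) characterize the best linear predictor of a marked point process with known covariance. Martin et al. (2016) study the intrinsic unpredictability of cascades, which is the benchmark in our ratios.

The forecast (1) is exponential smoothing. Muth (1960) proved this method optimal for a random walk observed in noise, and Cox (1961) computed its efficiency for first-order autoregressions. Tuning it to the horizon is an old idea. Tiao & Xu (1993) study such tuning, and Tiao & Tsay (1994) report that a horizon-tuned ARMA(1,1) model forecasts fractional noise well. These efficiency calculations concern particular parametric families. We know of no earlier sharp constant over all nonincreasing kernels. In spirit, Theorem 4.5 resembles the nearest-neighbor bound of Cover & Hart (1967).

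More recently, Song (2026) relates the state size of sequence models to one-step excess risk under long memory, using Hankel operators. Herrera-Marín (2026) studies the bias that fits with few exponentials cause in the estimated branching factor. Theorem 5.2 concerns simultaneous horizons and permits the model to be refitted on every sample path.

Several tools are borrowed:

- The martingale representation in Lemma 3.1 is standard (Bacry et al., 2013).
- The multiplier in Proposition 4.1 is of the kind used by Popov (1961).
- Lemma 4.2 can also be read off the two-sided exit formula for Lévy processes (Bertoin, 1996, Chapter VII).
- Section 5 uses Kronecker's rank bound for Hankel matrices, the theorem of Eckart & Young (1936), and an estimate modeled on Tanaka's formula.

## 3. Marked Hawkes Cascades

A *cascade* starts with an event at $t_0=0$ and continues with intensity

$$\lambda(t)=\sum_{t_i<t}a_i\,\phi(t-t_i).$$

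Except in Example 4.7, we assume the following.

**A.1** The kernel $\phi\ge0$ is nonincreasing on $(0,\infty)$, and $\gamma=\int\phi\in(0,1)$.

**A.2** The marks $a_0,a_1,\dots\ge0$ are identically distributed with mean $1$ and variance $v<\infty$. Each is independent of its event time and of the earlier history.

The process is *unmarked* if $v=0$. The kernel is *completely monotone* if it is a positive mixture of decaying exponentials. Examples are CASPER's kernel and the power law of Mishra et al. (2016). The plateau kernel of Zhao et al. (2015) satisfies A.1 without being completely monotone.

Define the *resolvent* $\psi$, its integrals, and the mean cascade size $n$ by

$$\psi=\sum_{j\ge1}\phi^{*j},\qquad \rho(t)=\int_0^t\psi,\qquad R(t)=1+\rho(t),\qquad n=\frac1{1-\gamma}.$$

These functions are set to zero for $t<0$, so $dR=\delta_0+\psi\,dt$. Note that $\mathbb E\lambda=\psi$.

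**Loss.** Let $Y_\Delta(t)$ count the events in $(t,t+\Delta]$. A *forecast* $\hat Y_\Delta$ is a measurable process adapted to the history of times and marks. Its loss is

$$L_\Delta(\hat Y)=\|Y_\Delta-\hat Y_\Delta\|^2,\qquad\text{where }\|Z\|^2=\int_0^\infty\mathbb E\,Z(t)^2\,dt .$$

The smallest loss $L^*_\Delta$ is attained by the conditional mean $Y^*_\Delta$ under the true model. We put

$$p_\Delta=\frac1n\int_\Delta^\infty\psi,\qquad \mathcal E_\Delta(\hat Y)=p_\Delta\left(\frac{L_\Delta(\hat Y)}{L_\Delta^*}-1\right).$$

Here $p_\Delta$ is the share of the expected size that arrives after age $\Delta$.

Section 4 also covers the *stationary* process obtained by adding a constant base intensity. In that setting, $\|Z\|^2$ means $\mathbb E Z(0)^2$, and $p_\Delta=1$.

**Filters.** A *filter* is a forecast $\hat Y^h(t)=\sum_{t_i\le t}h(t-t_i)$ with a fixed $h\in L^1\cap L^2(0,\infty)$. For $F\in\{R,\rho\}$, let

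$$V_F=\int_0^\Delta F^2,\qquad e_F(x)=F(x+\Delta)-F(x)-(h*dF)(x),\qquad X_F=\int_0^\infty e_F^2 .$$

Write $V=V_R+vV_\rho$ and $X=X_R+vX_\rho$.

**Lemma 3.1** (Loss formulas). *For a cascade, $p_\Delta nV\le L^*_\Delta\le nV$ and $L_\Delta(\hat Y^h)-L^*_\Delta=nX$. In both settings, $\mathcal E_\Delta(\hat Y^h)\ge p_\Delta X/V$, and $\mathcal E_\Delta(\hat Y^h)\le X/V$ if $\int h=\Delta$.*

We do not use the variance formula of Zhang et al. Its derivation treats the birth times within a generation as independent given their number, although siblings share their parent's birth time.

## 4. Prediction at a Single Horizon

### 4.1. Two Inequalities for the Resolvent

Rescale time so that $\Delta=1$, and take $h(x)=\beta e^{-\beta x}$. Let $\pi$ be the probability measure $\phi(b)\,db+(1-\gamma)\delta_\infty$.

The difficulty is that $X_R$ depends on the entire kernel, while $V_R$ depends only on its restriction to $[0,1]$. Monotonicity lets us discard the rest of the kernel.

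**Proposition 4.1** (Localization).

$$(V_R+X_R)\int\min(\beta b,1)\,\pi(db)\le\int_0^1(1+\beta t)R(t)\,dt .$$

To compare the right side with $V_R$, we need one fact about the shape of $R$.

**Lemma 4.2.** *The function $R(t)/t$ is nonincreasing.*

**Proposition 4.3** (Renewal inequalities).

$$\int_0^1tR\le V_R\int\min\!\big(b,\tfrac12\big)\,\pi(db),\qquad \int_0^1R\le V_R\int\min\!\big(\tfrac32b,1\big)\,\pi(db).$$

### 4.2. The Optimal Constant

These propositions settle the unmarked case. Marks are handled through a classical interlacing property. An *exponential sum* is a finite positive combination of decaying exponentials.

**Lemma 4.4.** *The resolvent of an exponential sum with integral below $1$ is an exponential sum. Conversely, every exponential sum is the resolvent of such a kernel.*

**Theorem 4.5** (Ceiling on improvement). *Assume A.1 and A.2, for a cascade or a stationary process. Let $\beta,\Delta>0$ and*

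$$B=\max\left(\frac{\beta\Delta}2,\frac3{2\beta\Delta}\right).$$

*(i) If the process is unmarked or $\phi$ is completely monotone, then $\mathcal E_\Delta(\hat Y^\beta)\le B$. In particular, every forecast $\hat Y$ satisfies*

$$L_\Delta(\hat Y)\ \ge\ \frac{L_\Delta\big(\hat Y^{\sqrt3/\Delta}\big)}{1+\sqrt3/(2p_\Delta)} .$$

*(ii) Without the extra hypothesis of (i), $\mathcal E_\Delta(\hat Y^\beta)\le15+16B$.*

**Theorem 4.6** (Sharpness and uniqueness). *In either setting, for every filter $h$, the supremum of $\mathcal E_\Delta(\hat Y^h)$ over unmarked processes with exponential kernels is at least $\sqrt3/2$. Equality holds only for (1) with $\beta=\sqrt3/\Delta$. For (1) with any $\beta$, the supremum equals $B$. The lower bounds are approached with $p_\Delta\to1$.*

The minimax value is therefore the same for exponential kernels as for the whole class in Theorem 4.5(i). Without monotonicity, it is infinite.

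**Example 4.7.** Let $\Delta=1$, $v=0$ and $\phi=(\gamma/\varepsilon)\mathbf 1_{[T,T+\varepsilon]}$ with $T>1$. Then $V=1$ and $p_1\ge\gamma$. For any filter, put $w=\mathbf 1_{[-1,0)}-h$, so that $V+X=\|w*dR\|_2^2$. As $\varepsilon\to0$, the function $w*dR$ tends in $L^2$ to $\sum_{j\ge0}\gamma^jw(\cdot-jT)$. These translates become orthogonal as $T\to\infty$. Hence $V+X\to\|w\|_2^2/(1-\gamma^2)\ge1/(1-\gamma^2)$, which is unbounded as $\gamma\to1$.

## 5. Anytime Prediction

**Formulation.** A family of forecasts $(\hat Y_\Delta)_{1\le\Delta\le H}$ has *order $k$* if, at every time and on every sample path,

$$\hat Y_\Delta(t)=\int_0^\Delta\hat f(u)\,du,\qquad \hat f(u)=\mathbf c^\top e^{\mathbf Au}\mathbf z,\tag{2}$$

for some real $k\times k$ matrix $\mathbf A$ and vectors $\mathbf c,\mathbf z$. These may depend arbitrarily on $t$, the history and the true model, but not on $\Delta$.

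CASPER's Eq. (16) and the predictors of Haimovich et al. have order $1$. The conditional mean of any fitted cascade model whose kernel has $k$ exponential terms has order $k$, because the means of its $k$ intensity components solve a linear differential equation. Define the *price of anytime prediction* as

$$\Pi_k(H)=\sup\ \inf_{\hat Y\text{ of order }k}\ \sup_{1\le\Delta\le H}\frac{L_\Delta(\hat Y)}{L^*_\Delta},$$

where the outer supremum runs over cascades satisfying A.1, A.2 and $p_H\ge1/2$.

**The hard cascades.** Fix an integer $m\ge1$ and a number $q\ge20$. By Lemma 4.4, there is an unmarked cascade with resolvent

$$\psi(t)=\sum_{l=1}^{m+1}c_le^{-t/\tau_l},\qquad c_l=q^{1-l},\quad \tau_l=q^{2l-1}\ (l\le m),\quad \tau_{m+1}=T\ge q^{2m+1}.\tag{3}$$

As $T\to\infty$, we have $n\to\infty$ and $p_H\to1$. Let $\xi=\sum_{i\ge0}\delta_{t_i}-\lambda\,dt$. The right-continuous version of the intensity splits into modes:

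$$\lambda=\sum_{l=1}^{m+1}Z_l,\qquad Z_l(t)=c_l\int_{[0,t]}e^{-(t-s)/\tau_l}\,\xi(ds).$$

The slow mode keeps the cascade alive. The other modes fluctuate at time scales lying between the horizons $1,q^2,\dots,q^{2m}$. A refitted forecast could drop whichever modes happen to be small at the moment, so we must show that modes are rarely small.

**Lemma 5.1** (Modes are rarely small). *Fix $m$, $q$ and $\delta\in(0,1)$. For all large $T$ and every $l\le m+1$,*

$$\int_0^\infty\mathbb E\big[\lambda(t)\mathbf 1\{Z_l(t)^2\le\delta^2q\lambda(t)\}\big]\,dt\le7\delta n .$$

**Theorem 5.2** (Price of anytime prediction). *There are absolute constants $C_1,C_2>0$ such that, for all $k\ge1$ and $H\ge1$,*

$$C_1\max\big(k^{-3}H^{1/(2k)},\,H^{1/(4k)}\big)\le\Pi_k(H)\le C_2H^{1/(2k)} .$$

*The lower bound already holds for unmarked cascades whose kernels are exponential sums. The upper bound is attained by a forecast that needs no training and no knowledge of the model.*

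Thus $\Pi_k(H)$ has exact order $H^{1/(2k)}$ for fixed $k$. As $H\to\infty$, it stays bounded if and only if $k=\Omega(\log H)$. On the cascades that force CASPER to lose a factor of order $\sqrt H$, the filter (1) with $\beta=\sqrt3/\Delta$ loses at most $1+\sqrt3$ at every horizon in $[1,H]$.

## 6. Conclusion

Under the hypotheses of Theorem 4.5(i), and for processes that outlive the horizon, richer models can improve the exponential forecast (1) at a single horizon only by a small constant. Across a range of horizons they can improve it without bound, and Theorem 5.2 identifies how many modes are needed.

Our results concern squared error with multiplicative marks, where the first event has the same mark law as the others. They do not address the percentage errors reported by Zhang et al. The constant in Theorem 4.5(ii) is not optimized. It also remains open how far the constant $\sqrt3/2$ falls when the exponential model is tuned to the true kernel as well as to the horizon.

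## A. Proofs

We write $\|\cdot\|_2$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\mathbb R)$.

### A.1. Proof of Lemma 3.1

Let $\xi=\sum_i\delta_{t_i}-\lambda\,dt$ and $\zeta=\sum_i(a_i-1)\delta_{t_i}$. Then $\lambda=\phi*(\xi+\zeta)+\phi*\lambda$, and hence

$$\lambda=\psi*(\xi+\zeta),\qquad \sum_i\delta_{t_i}=dR*\xi+d\rho*\zeta .$$

By A.2, on $(0,\infty)$ the measures $\xi$ and $\zeta$ are orthogonal martingale measures with variance densities $\psi$ and $v\psi$. At $0$, $\xi$ has a unit atom and $\zeta$ has a centered atom of variance $v$. So for $f_1,f_2\in L^2$ vanishing on $(-\infty,0)$, the second moment of $f_1*\xi+f_2*\zeta$ is $(f_1^2+vf_2^2)*dR$. Integrating over time gives

$$\|f_1*\xi+f_2*\zeta\|^2=n\big(\|f_1\|_2^2+v\|f_2\|_2^2\big).\tag{4}$$

The future count is

$$Y_\Delta(t)=\int\big[R(t+\Delta-s)-R(t-s)\big]\xi(ds)+\int\big[\rho(t+\Delta-s)-\rho(t-s)\big]\zeta(ds).$$

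The part with $s\le t$ is $Y^*_\Delta(t)$. The remainder has variance $\int_0^\Delta(R^2+v\rho^2)(x)\,\psi(t+\Delta-x)\,dx$. Integrating over $t\ge0$ replaces the last factor by $\int_{\Delta-x}^\infty\psi\in[p_\Delta n,n]$. This proves the bounds on $L_\Delta^*$.

Next, $Y^*_\Delta-\hat Y^h=e_R*\xi+e_\rho*\zeta$, with $e_R,e_\rho$ restricted to $[0,\infty)$. Orthogonality of the conditional mean and (4) give $L_\Delta-L^*_\Delta=nX$.

In the stationary case, let $\bar\lambda=\mathbb E\lambda$. Then $\lambda-\bar\lambda=\psi*(\xi+\zeta)$, and the variance densities are $\bar\lambda$ and $v\bar\lambda$. The same computation gives $L_\Delta^*=\bar\lambda V$ and $L_\Delta-L^*_\Delta=\bar\lambda X+\bar\lambda^2(\Delta-\int h)^2$. The bounds on $\mathcal E_\Delta$ follow in both cases. ∎

### A.2. Proof of Proposition 4.1

Put $w=\mathbf 1_{[-1,0)}-h$ and $g=w*dR$. Then $g(x)=R(x+1)$ on $[-1,0)$ and $g=e_R$ on $[0,\infty)$. Thus $\|g\|_2^2=V_R+X_R$. Also $g-\phi*g=w$.

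The primitive $W(x)=\int_{-\infty}^xw$ equals $1+x$ on $[-1,0]$ and $e^{-\beta x}$ on $[0,\infty)$. Hence $w+\beta W$ vanishes outside $[-1,0)$, and

$$\langle w+\beta W,g\rangle=\int_0^1(1+\beta t)R(t)\,dt.\tag{5}$$

By A.1, $\phi=\int\mathbf 1_{(0,a)}\,\nu(da)$ almost everywhere for a positive measure $\nu$. Let $\tilde f(\omega)=\int f(x)e^{-i\omega x}dx$. The transform of $\mathbf 1_{(0,a)}$ has modulus $y_a=|2\sin(\omega a/2)/\omega|\le a$ and imaginary part $-\omega y_a^2/2$. Therefore

$$|\tilde\phi|\le\int y_a\,d\nu,\qquad -\frac{\operatorname{Im}\tilde\phi}\omega=\frac12\int y_a^2\,d\nu.\tag{6}$$

Since $\tilde w=(1-\tilde\phi)\tilde g$ and $\tilde W=\tilde w/(i\omega)$, Plancherel's theorem gives

$$\langle w,g\rangle=\int(1-\operatorname{Re}\tilde\phi)|\tilde g|^2\frac{d\omega}{2\pi},\qquad \langle W,g\rangle=\int\Big(\frac12\int y_a^2\,d\nu\Big)|\tilde g|^2\frac{d\omega}{2\pi}.\tag{7}$$

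Now $y_a-\beta y_a^2/2=\int_0^{y_a}(1-\beta b)\,db\le\int_0^a(1-\beta b)_+\,db$. So the left side of (5) is at least

$$\Big(1-\int_0^\infty\phi(b)(1-\beta b)_+\,db\Big)\|g\|_2^2=\|g\|_2^2\int\min(\beta b,1)\,\pi(db).\qquad∎$$

### A.3. Proof of Lemma 4.2

Fix $s>0$, and put $c=R(s)/s$ and $u(t)=R(t)-ct$ for $t\ge0$. From $R=1+\phi*R$ we get

$$u=1-cI+\phi*u,\qquad I(t)=\int_0^t\Big(1-\int_0^x\phi\Big)dx,$$

where $I$ is increasing. Let $s_0\le s$ be the first zero of $u$, so that $u>0$ on $[0,s_0)$. For $t\ge s_0$,

$$u(t)=\Big[1-cI(t)+\int_0^{s_0}\phi(t-x)u(x)\,dx\Big]+\int_{s_0}^t\phi(t-x)u(x)\,dx .$$

The bracket vanishes at $t=s_0$ and is nonincreasing by A.1. Thus $M=\max_{[s_0,t]}u\ge0$ satisfies $M\le\gamma M$, so $M=0$. Hence $R(t)\le ct$ for all $t\ge s$. ∎

### A.4. Proof of Proposition 4.3

The renewal equation says that $\int[R(t)-R(t-b)]\,\pi(db)=1$ for $t\ge0$. So for any bounded $f$,

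$$\int_0^1f=\int J_f(b)\,\pi(db),\qquad J_f(b)=\int_0^1f(t)[R(t)-R(t-b)]\,dt.\tag{8}$$

**First inequality.** Take $f(t)=\int_t^1R$, so that $\int_0^1f=\int_0^1tR$. By Fubini's theorem,

$$J_f(b)=\int_0^1R(u)\int_{u-b}^uR(t)\,dt\,du.$$

This is at most $bV_R$, because $R$ is nondecreasing. It is also at most $\frac12(\int_0^1R)^2\le V_R/2$. Now apply (8).

**Second inequality.** Let $f(t)=\alpha_0+\alpha_1t$ be the projection of $R$ onto affine functions in $L^2(0,1)$. Then

$$I_0:=\int_0^1R=\int_0^1f=\alpha_0+\frac{\alpha_1}2,\qquad I_1:=\int_0^1tR=\frac{\alpha_0}2+\frac{\alpha_1}3 .$$

We have $\alpha_1=\int_0^1(12t-6)R\ge0$, since $R$ is nondecreasing. We also have $\alpha_0=\int_0^1(4-6t)t\cdot(R(t)/t)\,dt\ge0$. This follows from Lemma 4.2, since $(4-6t)t$ has integral zero and changes sign once, from positive to negative. Therefore, for every $b$,

$$J_f(b)\le\int_0^1fR=\int_0^1f^2\le V_R.$$

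By (8), it remains to show that $J_f(b)\le\frac32bV_R$ for $b\le2/3$. We claim that, for such $b$,

$$\int_{1-b}^1(t+b)R(t)\,dt\le3bI_1.\tag{9}$$

By Lemma 4.2, $R$ is a positive mixture of the functions $t\mathbf 1\{t\le x\}$ with $0<x\le1$, so it suffices to check (9) for these. If $x\le1-b$, the left side is zero. Otherwise, six times the right side minus six times the left side equals

$$(6b-2)x^3-3bx^2+2-3b+b^3=b^3+(2-3b)(1-x)^2(1+2x)-6(2b-1)x^2(1-x).$$

This is clearly nonnegative for $b\le1/2$. For $1/2<b\le2/3$, it is at least $b^3-\frac89(2b-1)$, because $x^2(1-x)\le4/27$. That expression decreases on $[1/2,2/3]$ and vanishes at $2/3$. This proves (9).

For the functions $1$ and $t$, Lemma 4.2 and (9) now give

$$J_1(b)=\int_{1-b}^1R\le bR(1)\le3bI_1,\qquad J_t(b)=\int_{1-b}^1(t+b)R-bI_0\le b(3I_1-I_0).$$

Consequently,

$$J_f(b)\le b\big[3\alpha_0I_1+\alpha_1(3I_1-I_0)\big]=\frac{3b}2\Big(\alpha_0^2+\alpha_0\alpha_1+\frac{\alpha_1^2}3\Big)=\frac{3b}2\int_0^1f^2\le\frac{3b}2V_R.\qquad∎$$

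### A.5. Proof of Lemma 4.4

The Laplace transforms of a kernel and its resolvent satisfy $(1-\mathcal L\phi)(1+\mathcal L\psi)=1$.

Let $\phi$ be an exponential sum with $j$ distinct rates and $\gamma<1$. On the real axis, $1-\mathcal L\phi$ increases away from its poles. It has one zero between consecutive poles and one between the largest pole and $0$. These are all of its $j$ zeros, and its reciprocal has positive residues there. Partial fractions show that $\psi$ is an exponential sum.

Conversely, let $\psi$ be an exponential sum. Then $1+\mathcal L\psi$ decreases away from its poles, with one zero between consecutive poles and one to the left of them all. So $1-1/(1+\mathcal L\psi)$ has negative poles and positive residues. It vanishes at infinity and is below $1$ at $0$, so it is the transform of the required kernel. ∎

### A.6. Proof of Theorem 4.5

Rescale to $\Delta=1$. For all $b$,

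$$\min(\tfrac32b,1)+\beta\min(b,\tfrac12)\le\min\big((\tfrac32+\beta)b,\,1+\tfrac\beta2\big)\le(1+B)\min(\beta b,1).$$

Propositions 4.1 and 4.3 therefore give

$$\|g\|_2^2=V_R+X_R\le(1+B)V_R.\tag{10}$$

With Lemma 3.1, this proves the unmarked case. For marks, we must also bound $V_\rho+X_\rho=\|z\|_2^2$, where $z=\psi*w$.

**Completely monotone kernels.** Suppose first that $\phi$ is an exponential sum. By Lemma 4.4, for every $K>0$ the function $K\psi$ is the resolvent of a kernel satisfying A.1. Applying (10) to that kernel gives

$$\|w+Kz\|_2^2\le(1+B)\int_0^1(1+K\rho)^2.$$

Divide by $K^2$ and let $K\to\infty$ to get $\|z\|_2^2\le(1+B)V_\rho$.

Any completely monotone $\phi$ is an $L^1$ limit of exponential sums with the same integral. The resolvents then converge in $L^1$, so the inequality passes to the limit. Hence $X\le BV$, which proves (i).

**General kernels.** Let $\sigma=\int_0^1\phi=\int\min(a,1)\,d\nu\le1$. By (6), the Cauchy–Schwarz inequality and $y_a\le a$,

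$$|\tilde\phi|^2\le\sigma\int\frac{y_a^2}{\min(a,1)}\,d\nu\le\sigma^2+\sigma\int y_a^2\,d\nu .$$

Since $z=\phi*g=g-w$ and $\langle W,w\rangle=0$, (7) yields

$$\|z\|_2^2\le\sigma^2\|g\|_2^2+2\sigma\langle W,g\rangle\le\sigma^2\|g\|_2^2+2\sigma\|W\|_2\|z\|_2 .$$

On $[0,1]$ we have $\rho(t)\ge\int_0^t\phi\ge\sigma t$, so $\sigma^2\le3V_\rho$. Also $\|W\|_2^2=\frac13+\frac1{2\beta}\le\frac{1+B}3$.

Put $A=\sqrt{(1+B)V_\rho}$. Then $\sigma\|W\|_2\le A$, and by (10),

$$\sigma\|g\|_2\le\sigma\sqrt{1+B}\,\big(1+\sqrt{V_\rho}\big)\le(\sqrt3+1)A.$$

Solving the quadratic inequality gives $\|z\|_2\le\big(1+\sqrt{5+2\sqrt3}\big)A<4A$. Thus $V+X\le16(1+B)V$, which proves (ii). ∎

### A.7. Proof of Theorem 4.6

Let $\Delta=1$ and $K(x)=1-\int_0^xh$ for $x\ge0$. The kernel $ce^{-(a+c)t}$ has resolvent $ce^{-at}$. We take two limits, and $p_1\to1$ in both.

- Let $c\to0$ with $a=c^{3/2}$. Then $\|\psi\|_2\to0$, so $V\to1$ and $e_R\to-h$ in $L^2(0,\infty)$. Hence $X/V\to\|h\|_2^2$.
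- Let $c\to\infty$ with $a=1/c$. Then $V/c^2\to1/3$ and $e_R/c\to K$ almost everywhere. By Fatou's lemma, $\liminf X/V\ge3\|K\|_2^2$.

By Lemma 3.1, the supremum is at least $\max(\|h\|_2^2,3\|K\|_2^2)$. If this is finite, then $K(\infty)=0$, and so $1=K(0)^2=2\langle h,K\rangle$. Therefore

$$\max\big(\|h\|_2^2,3\|K\|_2^2\big)\ge\sqrt3\,\|h\|_2\|K\|_2\ge\sqrt3/2 .$$

Equality forces $h=\sqrt3K$, that is, $h(x)=\sqrt3e^{-\sqrt3x}$ almost everywhere. For $h=\beta e^{-\beta x}$ the maximum equals $B$, which matches Theorem 4.5(i). ∎

### A.8. Proof of Lemma 5.1

For a time-dependent event $S$, write $Q(S)=\int_0^\infty\mathbb E[\lambda(t)\mathbf 1_{S(t)}]\,dt$. Put $y(t)=\delta\sqrt{q\lambda(t)}$, with $\lambda=y=0$ at negative times. We must bound $Q(|Z_l|\le y)$. From $\mathbb E\lambda=\psi$, (4) and $c_l^2\tau_l=q$,

$$\|y\|^2\le\delta^2qn,\qquad\|Z_l\|^2=qn/2\quad(l\le m).$$

Let $K\ge4q$ be a constant, independent of $T$, with $(\sqrt2-1)\delta\sqrt{qK}\ge1$.

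**Step 1: low intensity.** Each decay rate $\alpha$ of $\phi$ solves $1+\sum_lc_l/(\tau_l^{-1}-\alpha)=0$. If $\alpha\le1/(2\tau_m)$, this gives

$$0<\frac{c_{m+1}}{\alpha-1/T}\le1+2\sum_{l\le m}c_l\tau_l.$$

So all decay rates exceed some $\alpha_*>0$ that does not depend on $T$. Moreover, $\phi(0)=\psi(0)\le2$.

An event that occurs at intensity below $K$ is therefore the last event with conditional probability at least $e^{-(K+2)/\alpha_*}$. The expected number of such events is $Q(\lambda<K)$, and a cascade has only one last event. Hence $Q(\lambda<K)\le e^{(K+2)/\alpha_*}$.

**Step 2: the slow mode.** If $\lambda\ge K$ and $|Z_{m+1}|\le y$, then $\sum_{l\le m}Z_l\ge\lambda/2$. It follows that $\lambda\le\frac4K(\sum_{l\le m}Z_l)^2$. So this event has $Q$-measure at most $2m^2qn/K$.

**Step 3: the other modes.** Fix $l\le m$ and drop the subscript, so that $dZ=-Z\,dt/\tau+c\,d\xi$. Given the history up to time $s$, let $\chi$ be the even convex $C^1$ function with $\chi(0)=0$ and $\chi''=\mathbf 1_{[-2y(s),2y(s)]}$. Then $|\chi'|\le2y(s)$. The change-of-variables formula gives

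$$\mathbb E\int_s^{s+\tau}\!\lambda\big[\chi(Z+c)-\chi(Z)-c\chi'(Z)\big]dt=\mathbb E\chi(Z(s+\tau))-\mathbb E\chi(Z(s))+\frac1\tau\,\mathbb E\int_s^{s+\tau}\!Z\chi'(Z)\,dt .$$

All terms are integrable, because $\lambda$ and $Z$ have locally bounded second moments.

The bracket on the left is nonnegative, and it equals $c^2/2$ when $|Z|+c\le2y(s)$. The right side is at most

$$2\,\mathbb E\big[y(s)|Z(s+\tau)|\big]+\frac2\tau\int_0^\tau\mathbb E\big[y(s)|Z(s+u)|\big]du .$$

Integrate over $s\ge0$ and apply the Cauchy–Schwarz inequality:

$$\frac{c^2}2\int_0^\tau Q\big(|Z(t)|+c\le2y(t-u)\big)\,du\le4\|y\|\|Z\|\le2\sqrt2\,\delta qn .$$

Since $c^2\tau=q$, some $u\in[0,\tau]$ satisfies

$$Q\big(|Z(t)|+c\le2y(t-u)\big)\le6\delta n.\tag{11}$$

Now suppose that $|Z(t)|\le y(t)$ and $\lambda(t)\ge K$. If $\lambda(t-u)\ge\lambda(t)/2$, then $2y(t-u)\ge\sqrt2y(t)\ge y(t)+c$, so the event in (11) occurs. Otherwise, $\lambda(t)\le\frac4K(\lambda(t)-\lambda(t-u))^2$. By (4), this second case has $Q$-measure at most

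$$\frac{4n}K\|\psi-\psi(\cdot-u)\|_2^2\le\frac{4n}K\Big(\sum_jc_j\sqrt{\tau_j(1-e^{-u/\tau_j})}\Big)^2\le\frac{16\tau_mn}K .$$

Finally, take $K$ so large that $2m^2q/K$ and $16\tau_m/K$ are at most $\delta/2$. Then take $T$ so large that the bound of Step 1 is at most $\delta n/2$. ∎

### A.9. Proof of Theorem 5.2: Lower Bound

Let $m\ge k$, $r=m+1-k$ and $q=(H/2)^{1/(2m)}$. Below, $C$ denotes absolute constants. We prove that

$$\Pi_k(H)\ge\frac qC\Big(\frac r{m+1}\Big)^3.\tag{12}$$

The choices $m=k$ and $m=2k$ then give the two stated bounds. Since $\Pi_k(H)\ge1$, we may assume $q\ge20$.

Put $\delta=r/(28(m+1))$. Take the cascade (3), with $T$ so large that Lemma 5.1 holds, $n\ge2$ and $p_H\ge1/2$. Its conditional mean is

$$Y^*_\Delta(t)=\int_0^\Delta f^*(u)\,du,\qquad f^*(u)=\sum_lZ_l(t)e^{-u/\tau_l}.$$

Let $\hat Y$ have order $k$, and suppose that $L_\Delta(\hat Y)\le\Lambda L^*_\Delta$ for all $\Delta\in[1,H]$.

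**Step 1: the error near the test horizons.** Put $s_j=q^{2j}$ for $0\le j\le m$, so that $2s_m=H$. For $1\le\Delta\le2s_j$,

$$R(\Delta)\le1+\sum_{l\le j}q^l+\Delta\sum_{l>j}q^{1-l}\le6q^j .$$

By Lemma 3.1, the difference $D_\Delta=Y^*_\Delta-\hat Y_\Delta$ satisfies

$$\|D_\Delta\|^2=L_\Delta(\hat Y)-L^*_\Delta\le72\Lambda n\,s_j^2\qquad(1\le\Delta\le2s_j).\tag{13}$$

**Step 2: a Hankel matrix.** For $0\le j\le m$, let $U_j$ be the symmetric triangular probability density on $[s_j/2,s_j]$. Set $U_{m+1}=0$ and $\mu_j=U_{j-1}-U_j$ for $1\le j\le m+1$. Define the square matrix

$$M(f)_{ij}=\iint\mu_i(x)\mu_j(x')f(x+x')\,dx\,dx' .$$

By (2), $\hat f(x+x')=(\mathbf c^\top e^{\mathbf Ax})(e^{\mathbf Ax'}\mathbf z)$. So $M(\hat f)$ has rank at most $k$ on every sample path. On the other hand,

$$M(f^*)=P\operatorname{diag}(Z_1,\dots,Z_{m+1})P^\top,\qquad P_{jl}=\int\mu_j(x)e^{-x/\tau_l}dx .$$

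The inequalities $1-e^{-x}\le x$ and $e^{-x}\le1/x$ give

$$\Big|\int U_j(x)e^{-x/\tau_l}dx-\mathbf 1\{l>j\}\Big|\le2q^{-|2(l-j)-1|}.$$

Hence every absolute row sum and column sum of $P-I$ is at most $9/q\le1/2$. The smallest singular value of $P$ is therefore at least $1/2$.

**Step 3: the matrix error is large.** Let $G=M(f^*)-M(\hat f)$, and write $|G|_F$ for its Frobenius norm. Then $|G|_F\ge\frac14|P^{-1}GP^{-\top}|_F$, and $P^{-1}GP^{-\top}$ is $\operatorname{diag}(Z_l)$ minus a matrix of rank at most $k$.

The Eckart–Young theorem states that the squared Frobenius distance from a matrix to those of rank at most $k$ is the sum of its squared singular values beyond the $k$ largest. So $16|G|_F^2$ is at least the sum of the $r$ smallest values $Z_l^2$. Consequently,

$$16|G|_F^2\ge\delta^2q\lambda\Big(r-\sum_l\mathbf 1\{Z_l^2\le\delta^2q\lambda\}\Big).$$

Take expectations, integrate over $t$, and apply Lemma 5.1:

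$$16\sum_{i,j}\|G_{ij}\|^2\ge\delta^2q\big(r(n-1)-7\delta(m+1)n\big)\ge\delta^2qrn/4.\tag{14}$$

**Step 4: the matrix error is controlled by the loss.** Integration by parts gives

$$G_{ij}=-\int(\mu_i*\mu_j)'(\Delta)\,D_\Delta\,d\Delta.$$

For $a\le b\le m$, the function $U_a*U_b$ is supported in $[1,2s_b]$, and its derivative has $L^1$ norm at most $\|U_b'\|_1=8/s_b$. Minkowski's inequality and (13) give $\|G_{ij}\|\le C\sqrt{\Lambda n}$ for all $i,j$.

The entries also decay away from the diagonal. For $i\le b\le m$, $\mu_i$ is a difference of two probability densities on $[0,s_i]$, and $U_b'$ has total variation $64/s_b^2$. Hence $\|(\mu_i*U_b)'\|_1\le64s_i/s_b^2$. Applying this to the nonzero terms of $\mu_j=U_{j-1}-U_j$ gives

$$\|G_{ij}\|\le C\sqrt{\Lambda n}\;q^{-2(j-i-1)}\qquad(j>i).$$

Since $G$ is symmetric, $\sum_{i,j}\|G_{ij}\|^2\le C(m+1)\Lambda n$. Comparing this with (14) proves (12). ∎

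### A.10. Proof of Theorem 5.2: Upper Bound

Let $q=H^{1/(2k)}$, and suppose first that $q\ge2$ or $k=1$. Put $\beta_j=q^{1-2j}$ for $1\le j\le k$. For $\Delta\le H$ we have $p_\Delta\ge1/2$, so Theorem 4.5(ii) gives

$$\|Y_\Delta-\hat Y^{\beta_j}_\Delta\|^2\le81\max\Big(\beta_j\Delta,\frac1{\beta_j\Delta}\Big)L^*_\Delta.\tag{15}$$

Set $\theta_0=0$, $\theta_k=1$, and $\theta_j(\Delta)=\frac1\Delta\int_0^\Delta e^{-u/q^{2j}}du$ for $0<j<k$. Define

$$\hat Y_\Delta=\sum_{j=1}^k\big(\theta_j(\Delta)-\theta_{j-1}(\Delta)\big)\hat Y^{\beta_j}_\Delta .$$

Each $\hat Y^{\beta_j}_\Delta$ is linear in $\Delta$. So $\partial_\Delta\hat Y_\Delta$ is a combination of a constant and $k-1$ exponentials, and $\hat Y$ has order $k$.

The weights are nonnegative and sum to $1$. Let $d_j=\max(1,\Delta q^{-2j},q^{2j-2}/\Delta)$. For $\Delta\in[1,H]$, the bounds $\theta_j\le q^{2j}/\Delta$ and $1-\theta_{j-1}\le\Delta/q^{2j-2}$ show that the $j$th weight is at most $1/d_j$. The maximum in (15) is at most $qd_j$. By the triangle inequality,

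$$\|Y_\Delta-\hat Y_\Delta\|\le9\sqrt{qL^*_\Delta}\sum_jd_j^{-1/2}\le45\sqrt{qL^*_\Delta}.$$

The last step holds because the sum is $1$ if $k=1$, and at most $1+2\sum_{i\ge0}q^{-i}\le5$ if $q\ge2$.

If $q<2$, use a smaller order $k'$. Take $k'=1$ when $H<4$, and otherwise the largest $k'$ with $H^{1/(2k')}\ge2$. In both cases $H^{1/(2k')}<4$, so the loss ratio is at most an absolute constant. ∎
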